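# The Limits of Barrier Optimality in a Dividend Problem with an Exogenous Horizon and an Ornstein–Uhlenbeck Interest Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividends are paid at a bounded rate until a benchmark surplus, which pays at a fixed rate $\zeta$, is ruined. They are discounted by an independent Ornstein–Uhlenbeck rate whose mean-reversion level may depend on time and satisfies the usual lower bound. For a Lévy surplus with finite mean, we prove that a barrier is optimal for every $\zeta\ge0$ and every such rate if and only if the downward jumps have a non-increasing Lévy density. The counterexamples use a large $\zeta$ and one change of the level. A second construction starts from any Brownian model with constant level and positive benchmark drift. It adds claims of arbitrarily small intensity and expected cost so that the number of payout bands is unbounded as the current interest rate tends to $-\infty$.

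**Key words:** optimal control, dividends, negative interest rates, Lévy process, barrier strategy, band strategy

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 60G51, 91G05

## 1 Introduction

Whether an optimal dividend policy can be described by a single barrier is a central question of risk theory. For a constant interest rate and a horizon given by the ruin of the controlled surplus, the answer depends on the claims. For spectrally negative Lévy processes, Loeffen [13] showed that a completely monotone jump density suffices, and Loeffen and Renaud [14] weakened this to a log-convex tail. Examples with several bands appear in [2] and [1]. Recently, Miao [15] proved that, among claim laws with continuous non-decreasing hazard rate, only the exponential ones guarantee a barrier in a class of renewal models.

Less is known under stochastic discounting. Bandini et al. [3] obtain a rate-dependent barrier for a Brownian surplus and a Cox–Ingersoll–Ross rate. For an Ornstein–Uhlenbeck rate, which can be negative, [4] and [16] describe the value function as a viscosity solution.

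Eisenberg, Kremsner and Steinicke [5] proposed a horizon that does not depend on the strategy: the ruin time of a benchmark company paying dividends at a fixed rate $\zeta$. Their surplus is a Brownian motion with drift $\mu\ge\zeta$. The decision to pay is governed by the price $\phi$ of one unit received at the horizon. They conjecture that one curve separates paying from waiting, and leave its existence and uniqueness open.

The present paper determines how far this picture extends to Lévy surplus processes with finite mean. The rate is independent of the surplus, and its mean-reversion level may depend on time, as in the Hull–White model [8]. We impose the lower bound on the level from [5] uniformly in time. There are three results.

- If the claims have a non-increasing Lévy density, there is a unique continuous separating curve (Theorem 3.3). The drift, the Gaussian part and the upward jumps are arbitrary. The model of [5] is a special case.
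- For every other Lévy surplus, barriers fail for some large $\zeta$ and some rate whose level changes once (Theorem 4.2). For a constant level we obtain a weaker necessary condition, and the exact class remains open.
- Fix any parameters of [5] with $\zeta<\mu$. Arbitrarily rare claims can make the number of bands unbounded as the current rate tends to $-\infty$ (Theorem 4.7).

Comparison results for passage times are traditionally derived from total positivity, see [10] and [6]. We use instead a backward induction based on Jensen's inequality and on Khinchin's representation of monotone densities as mixtures of uniform ones.

Section 2 introduces the model and reduces the control problem to the sign of $1-\phi$. Section 3 derives the separating curve, and Section 4 contains the two constructions.

## 2 Dividend Maximization with a Lévy Surplus

Let $X$ be a Lévy process with $X_0=0$ and $\mathbb E|X_1|<\infty$. Its *claim measure* $\nu$ is the Lévy measure of $-X$ restricted to $(0,\infty)$. We write $\nu(y)$ for its density when there is one. The case $\nu=0$ counts as a non-increasing density.

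With a Brownian motion $B$ independent of $X$, let
$$
dr_t=a\big(b(t)-r_t\big)\,dt+\delta\,dB_t,\qquad U_t:=\int_0^t r_s\,ds,
$$
where $a,\delta>0$ and $b$ is bounded and measurable. We speak of a *Vasicek rate* if $b$ is constant.

**Assumption 2.1.** The function $\tilde b(t):=b(t)-\frac{\delta^2}{2a^2}$ satisfies $\inf_t\tilde b(t)>0$.

All interest rates below satisfy this assumption. For $\zeta\ge0$ and $z\ge0$ put
$$
Y_t:=\zeta t-X_t,\qquad S_t:=\sup_{s\le t}Y_s,\qquad Z_t:=z-Y_t,\qquad \tau_z:=\inf\{t\ge0:Y_t>z\}.
$$
Thus $Z$ is the benchmark surplus and $\tau_z$ is its ruin time. In the notation of [5], $z=x-l$.

A strategy is a process $c$ with values in $[0,\xi]$, where $\xi>0$, that is progressively measurable for the augmented filtration $\{\mathcal F_t\}$ of $(X,B)$. Its return function is
$$
V^c(r,x,z)=\mathbb E\Big[\int_0^{\tau_z}e^{-U_s}c_s\,ds+e^{-U_{\tau_z}}\Big(x+X_{\tau_z}-\int_0^{\tau_z}c_s\,ds\Big)\mathbf 1_{\{\tau_z<\infty\}}\Big].
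$$
We say that *a barrier is optimal* if there is a Borel function $\theta:[0,\infty)\times\mathbb R\to[0,\infty]$ such that $c_s=\xi\mathbf 1_{\{Z_s\ge\theta(s,r_s)\}}$ maximizes $V^c$ for all initial values.

### 2.1 The functions $M$ and $\phi$

Since the rate is Gaussian, the discount function is
$$
M_{s,r}(t):=\mathbb E\big[e^{-(U_{s+t}-U_s)}\mid r_s=r\big]=\exp\Big(-\int_0^t f(u)\,du\Big),
$$
with forward rate $f(t)=\mathbb E[r_{s+t}\mid r_s=r]-\frac{\delta^2}{2a^2}(1-e^{-at})^2$. Equivalently,
$$
e^{at}f(t)=r+a\int_0^t\Big(e^{au}\,\tilde b(s+u)+\frac{\delta^2}{2a^2}e^{-au}\Big)du. \tag{1}
$$

Let $\mathcal M$ be the class of functions $M(t)=\exp(-\int_0^tf)$ for which $f$ is bounded and continuous, $\liminf_{t\to\infty}f(t)>0$, and $e^{at}f(t)$ is non-decreasing. By (1), $M_{s,r}\in\mathcal M$.

For $M\in\mathcal M$, both $M$ and $M'$ decay exponentially, and we set $M(\infty)=0$. Because $\{\tau_z<t\}\subset\{S_t>z\}\subset\{\tau_z\le t\}$,
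$$
\mathbb E[M(\tau_z)]=-\int_0^\infty M'(t)\,\mathbb P[S_t>z]\,dt. \tag{2}
$$
In particular, this expression is right-continuous in $z$ and vanishes as $z\to\infty$. Define
$$
\phi(s,r,z):=\mathbb E[M_{s,r}(\tau_z)].
$$
By (1), $\phi$ is non-increasing in $r$, and it is continuous in $(s,r)$ uniformly in $z$. For a Vasicek rate we write $\phi(r,z)$.

If an independent compound Poisson process of intensity $\lambda$ is added to $X$, then $\mathbb P[S_t>z]$ changes by at most $\lambda t$. The new function $\hat\phi$ therefore satisfies
$$
|\hat\phi(s,r,z)-\phi(s,r,z)|\le\lambda\int_0^\infty t\,|M_{s,r}'(t)|\,dt. \tag{3}
$$

### 2.2 The decision to pay or to wait

The role of $\phi$ was identified in [5, Section 3.1]. The next lemma establishes it without any smoothness requirement.

**Lemma 2.2.** For every strategy $c$,
$$
V^c=V^0+\mathbb E\Big[\int_0^{\tau_z}e^{-U_s}c_s\big(1-\phi(s,r_s,Z_s)\big)\,ds\Big].
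$$
Hence $c$ is optimal if and only if, $ds\otimes d\mathbb P$-a.e. before $\tau_z$, it equals $\xi$ where $\phi<1$ and $0$ where $\phi>1$.

*Proof.* By independence, $\mathbb E[e^{-U_{\tau_z}}|X_{\tau_z}|;\tau_z<\infty]=\mathbb E[M_{0,r}(\tau_z)|X_{\tau_z}|;\tau_z<\infty]$. This is finite because $M_{0,r}$ decays exponentially and $\mathbb E\sup_{t\le n}|X_t|=O(n)$. The remaining terms of $V^c$ are integrable by the same decay.

On $\{\tau_z>s\}$, the Markov property gives
$$
\mathbb E\big[e^{-U_{\tau_z}}\mathbf 1_{\{\tau_z<\infty\}}\mid\mathcal F_s\big]=e^{-U_s}\phi(s,r_s,Z_s).
$$
Fubini's theorem now yields the identity. $\square$

The criterion in [5, Section 3.2.1] is written with the unconditional density of the horizon. We do not use it, because the law of the remaining lifetime given $\mathcal F_s$ depends on $Z_s$.

**Lemma 2.3.** If $\phi(0,r,z_1)<1<\phi(0,r,z_2)$ for some $r$ and $0<z_1<z_2$, then no barrier is optimal.

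*Proof.* By the continuity properties of $\phi$, there are $\eta>0$, an open interval $I\ni r$, and intervals $J_1<J_2$ of length $\eta$ in $(\eta,\infty)$ such that
$$
\phi\le1-\eta\ \text{ on }[0,\eta]\times I\times J_1,\qquad \phi\ge1+\eta\ \text{ on }[0,\eta]\times I\times J_2.
$$
At each time and rate, a barrier strategy either waits throughout $J_1$ or pays throughout $J_2$. Moreover, for $i=1,2$,
$$
\int_0^\infty\mathbb P[z-Y_s\in J_i,\ \tau_z>s]\,dz\ge\eta\,\mathbb P\Big[\sup_{u\le s}|Y_u|<\eta/2\Big].
$$
By Lemma 2.2 and independence, the loss of the strategy against the optimum, integrated over the initial value $z$, is at least
$$
\xi\eta^2\int_0^\eta\mathbb E[e^{-U_s};r_s\in I]\;\mathbb P\Big[\sup_{u\le s}|Y_u|<\eta/2\Big]ds>0.\qquad\square
$$

## 3 Dividend Maximization with a Non-Increasing Claim Density

At negative rates, $\phi$ need not be monotone in $z$. We show that $\phi\wedge1$ is.

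### 3.1 Random walks

**Lemma 3.1.** Let $\Delta_1,\Delta_2,\dots$ be i.i.d., with a law that has a non-increasing density on $(0,\infty)$ and is arbitrary on $(-\infty,0]$. Put $N_z:=\inf\{n\ge0:\Delta_1+\dots+\Delta_n>z\}$. For $M\in\mathcal M$ and $h>0$, the function $z\mapsto\mathbb E[M(hN_z)]\wedge1$ is non-increasing.

*Proof.* Write $M_n:=M(nh)$ and $F_n(z):=\mathbb E[M_{n+N_z}]$ for $z\in\mathbb R$. Then $F_n(z)=M_n$ for $z<0$, and
$$
F_n(z)=\mathbb E[F_{n+1}(z-\Delta_1)]\qquad\text{for }z\ge0. \tag{4}
$$

• Put $\varrho:=e^{-ah}$. The definition of $\mathcal M$ gives $f(t+h)\ge\varrho f(t)$. Integrating, we get $M_{n+1+j}/M_{n+1}\le(M_{n+j}/M_n)^\varrho$ for $0\le j\le\infty$. By Jensen's inequality,
$$
\frac{F_{n+1}(z)}{M_{n+1}}\le\Big(\frac{F_n(z)}{M_n}\Big)^{\varrho}. \tag{5}
$$

• We prove by backward induction that $F_n\wedge M_n$ is non-increasing on $\mathbb R$. For large $n$ this holds because $M$ decreases on $[nh,\infty)$ and $N_z$ is non-decreasing in $z$.

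Assume the claim for $n+1$, and let $F_n(z_0)<M_n$. Then $z_0\ge0$, and it suffices to show that $F_n$ is non-increasing on $[z_0,\infty)$. By (5), $F_{n+1}(z_0)<M_{n+1}$. The induction hypothesis therefore gives
$$
F_{n+1}(z)=F_{n+1}(z)\wedge M_{n+1}\le F_{n+1}(z')\qquad\text{for }z\ge z_0,\ z'\le z. \tag{6}
$$
Note that $z'$ may lie below $z_0$.

• By Khinchin's representation [7, Section V.9], the law of $\Delta_1$ is a mixture of point masses at points $y\le0$ and of uniform laws on intervals $(0,y)$. Their respective contributions to (4) are
$$
F_{n+1}(z-y)\qquad\text{and}\qquad\frac1y\int_{z-y}^zF_{n+1}(u)\,du.
$$
The first is non-increasing on $[z_0,\infty)$ by (6). The second is Lipschitz with a.e. derivative $(F_{n+1}(z)-F_{n+1}(z-y))/y$, which is non-positive there, again by (6). This completes the induction, and $n=0$ gives the lemma. $\square$

### 3.2 Derivation of the separating curve

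We use Skorokhod's approximation theorems [9, Chapters 15 and 16]. They state that Lévy processes, or random walks with time step tending to zero, converge weakly to a Lévy process in Skorokhod space as soon as their laws at time $1$ converge to its law at time $1$.

**Lemma 3.2.** If $\nu$ has a non-increasing density and $M\in\mathcal M$, then $z\mapsto\mathbb E[M(\tau_z)]\wedge1$ is non-increasing.

*Proof.* • The property passes to weak limits. Indeed, if $Y^n\to Y$ in Skorokhod space, then $S^n_t\to S_t$ in law for every $t$. For all but countably many $z$, we have $\mathbb P[S_t=z]=0$ for a.e. $t$. The expressions (2) converge at these $z$, and right-continuity covers the others.

• Let $Y$ be compound Poisson with Lévy measure $\Pi$. It is the limit, as $h\downarrow0$, of random walks with time step $h$ whose step law is $h\Pi$ plus an atom at $0$. Lemma 3.1 applies to these walks.

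• A drift $d\neq0$ is the limit, as $\eta\downarrow0$, of compound Poisson processes with Lévy density $2|d|\eta^{-2}$ on $(0,\eta)$ or $(-\eta,0)$, according to the sign of $d$. Adding such a process preserves the hypothesis on $\nu$. So the lemma holds for compound Poisson processes with drift.

• A general $Y$ with triplet $(d,\sigma^2,\Pi)$ is the limit of the processes with triplets $(d,0,\Pi_\eta)$, where
$$
\Pi_\eta(dy)=\mathbf 1_{\{y<-\eta\}}\Pi(dy)+\nu(y\vee\eta)\mathbf 1_{\{y>0\}}\,dy+\frac{3\sigma^2}{2\eta^3}\mathbf 1_{\{|y|<\eta\}}\,dy.
$$
This follows from the Lévy–Khinchin formula, since $\nu(y\vee\eta)\le\nu(y)$ and the last term has second moment $\sigma^2$. Each $\Pi_\eta$ is finite and has a non-increasing density on $(0,\infty)$. $\square$

**Theorem 3.3 (Verification Theorem).** Suppose that $\nu$ has a non-increasing density. For every $\zeta\ge0$ and every rate satisfying Assumption 2.1, there is a unique function $\theta:[0,\infty)\times\mathbb R\to[0,\infty)$ such that
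$$
\phi(s,r,z)>1\ \text{ for }0<z<\theta(s,r),\qquad\phi(s,r,z)<1\ \text{ for }z>\theta(s,r). \tag{7}
$$
It is continuous, non-increasing in $r$, and zero for $r\ge0$. For a Vasicek rate it does not depend on $s$. The strategy $c^*_s=\xi\mathbf 1_{\{Z_s\ge\theta(s,r_s)\}}$ is optimal.

*Proof.* Fix $(s,r)$ and suppress it from the notation.

• Let $0<z_1<z_2$ and $\phi(z_1)\le1$. We claim that $\phi(z_2)<1$. By Lemma 3.2, we only need to exclude the case $\phi(z_1)=1\le\phi(z_2)$. Assume that it occurs.

Take $0\le\chi\in C_c^\infty((0,\infty))$. By (1), $(e^{at}f)'\ge a\inf\tilde b>0$ a.e., so $(1-\varepsilon\chi)M\in\mathcal M$ for small $\varepsilon>0$. If $\mathbb E[(\chi M)(\tau_{z_1})]>0$, Lemma 3.2 applied to this function gives
$$
\phi(z_2)-\varepsilon\,\mathbb E[(\chi M)(\tau_{z_2})]\le1-\varepsilon\,\mathbb E[(\chi M)(\tau_{z_1})].
$$
Consequently $\mathbb E[(\chi M)(\tau_{z_2})]\ge\mathbb E[(\chi M)(\tau_{z_1})]$ for every such $\chi$. The law of $\tau_{z_2}$ thus dominates that of $\tau_{z_1}$ as a measure on $(0,\infty)$. Since $0<\tau_{z_1}\le\tau_{z_2}$, it follows that $\tau_{z_1}=\tau_{z_2}$ a.s.

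• This is impossible. If $\nu=0$, then $Y_{\tau_{z_1}}=z_1$ on $\{\tau_{z_1}<\infty\}$, and this event has positive probability because $\phi(z_1)=1$.

If $\nu\neq0$, put $\eta:=(z_2-z_1)/2$. The density is non-increasing, so $\nu((0,\eta))>0$. With positive probability, therefore, $Y$ exceeds $z_1$ by time $1$ without any upward jump larger than $\eta$.

In both cases, with positive probability, $\tau_{z_1}$ is finite and $S_{\tau_{z_1}}<z_2$. Right-continuity of $Y$ then gives $\tau_{z_1}<\tau_{z_2}$, which proves the claim.

• Put $\theta:=\inf\{z>0:\phi(z)<1\}$. It is finite because $\phi(z)\to0$. The claim gives (7), and (7) determines $\theta$. At a fixed $z$, each strict inequality in (7) persists under small changes of $(s,r)$, so $\theta$ is continuous. Monotonicity in $r$ is inherited from $\phi$, as is independence of $s$ for a Vasicek rate. For $r\ge0$, (1) gives $M<1$ on $(0,\infty]$, whence $\theta=0$.

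By right-continuity, $\phi\ge1$ on $[0,\theta)$ and $\phi\le1$ on $[\theta,\infty)$. Lemma 2.2 shows that $c^*$ is optimal. $\square$

In economic terms, a negative rate makes retention attractive only if the retained money is likely to be released soon enough. Under the density condition, once this incentive has disappeared, additional benchmark capital cannot bring it back.

## 4 Dividend Maximization with General Claims

### 4.1 Necessity of the density condition

For large $\zeta$, the benchmark is ruined close to time $z/\zeta$ unless a claim intervenes. We first compute the law of such an early ruin. Put $\varepsilon:=1/\zeta$ and
$$
H_t(dy):=\nu((y,\infty))\,dy+t\,\nu(dy),\qquad y>0.
$$

**Lemma 4.1.** Let $T>0$ and $0\le\psi\in C_c^\infty((T,\infty))$. On $[0,T]$, the measure $\int\psi(z)\,\mathbb P[\zeta\tau_z\in dt]\,dz$ has a density $\varepsilon q_\varepsilon(t)$, where
$$
q_\varepsilon(t)\longrightarrow\int_0^\infty\psi(t+y)\,H_t(dy)\qquad\text{uniformly on }[0,T]\text{ as }\varepsilon\downarrow0.
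$$

*Proof.* Put $Y^\varepsilon_t:=t-X_{\varepsilon t}$ and $R_t:=Y^\varepsilon_t-\inf_{s\le t}Y^\varepsilon_s$. By time reversal, $R_t$ has the law of $\sup_{s\le t}Y_s^\varepsilon$, see [11, Lemma 3.5]. Let $\mathcal A$ be the generator of $-X$.

Suppose that $\Phi(s,y)$ is smooth, bounded together with its derivatives, and zero for $y\le\eta$, where $\eta>0$. Itô's formula gives
$$
\mathbb E[\Phi(t,R_t)]=\int_0^t\mathbb E\big[(\partial_s+\partial_y+\varepsilon\mathcal A)\Phi(s,R_s)\big]\,ds. \tag{8}
$$
The reflection contributes nothing, because $\partial_y\Phi(s,0)=0$ and $\Phi(s,y^+)=\Phi(s,y)$.

Let $\Psi(y):=\int_{-\infty}^y\psi$. Then $\mathbb E[\Psi(R_t)]=\int\psi(z)\,\mathbb P[S_{\varepsilon t}>z]\,dz$. This is continuous in $t$, so it is the distribution function of the measure in question. By (8), its derivative is $\mathbb E[\psi(R_t)]+\varepsilon\,\mathbb E[\mathcal A\Psi(R_t)]$.

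For $t\le T$ we may also apply (8) to $\Phi(s,y)=\psi(y+t-s)$, which evaluates $\mathbb E[\psi(R_t)]$. We obtain
$$
q_\varepsilon(t)=\mathbb E[\mathcal A\Psi(R_t)]+\int_0^t\mathbb E[\mathcal A\psi(R_s+t-s)]\,ds.
$$
The functions $\mathcal A\Psi$ and $\mathcal A\psi$ are bounded and Lipschitz, and
$$
\sup_{s\le T}|R_s-s|\le2\sup_{u\le\varepsilon T}|X_u|\to0\quad\text{a.s.}
$$
Hence $q_\varepsilon(t)\to\mathcal A\Psi(t)+t\mathcal A\psi(t)$ uniformly. Both $\Psi$ and $\psi$ vanish on a neighbourhood of $(-\infty,T]$, so only the claims contribute to the limit. It equals
$$
\int_0^\infty\big(\Psi(t+y)+t\psi(t+y)\big)\,\nu(dy)=\int_0^\infty\psi(t+y)\,H_t(dy).\qquad\square
$$

We now use a sharply peaked discount function to isolate a single $H_t$.

**Theorem 4.2.** Let $X$ be a Lévy process with finite mean and claim measure $\nu$.

1. A barrier is optimal for every $\zeta\ge0$ and every rate satisfying Assumption 2.1 if and only if $\nu$ has a non-increasing density. For the "only if" part, it suffices to consider piecewise constant $b$ with one jump.
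2. If a barrier is optimal for every $\zeta\ge0$ and every Vasicek rate with $\tilde b>0$, then $\nu$ has a density for which $\nu(y)/y$ is non-increasing.

*Proof.* Sufficiency in part 1 is Theorem 3.3. We treat both necessity statements together.

• For $0<L<T$, say that $M=M_{0,r}$ has *type $(L,T)$* if it increases strictly on $[0,L]$, decreases strictly afterwards, and satisfies $M(T)<1$. By (1), the first two properties hold whenever $r$ is chosen so that $f(L)=0$.

Every type is attained with one jump of $b$: take $b$ constant on $[0,L]$ and equal to a sufficiently large constant afterwards.

Every type with $T>2L$ is attained by a Vasicek rate. Indeed, take $\delta=a$ and $\tilde b=1/a$, and let $a\downarrow0$. Then $f(t)\to t-L$ uniformly on $[0,T]$, so $\log M(T)\to LT-T^2/2<0$.

• Fix $M$ of type $(L,T)$ and $\ell>0$. Put
$$
\zeta_n:=\ell\int_0^TM(t)^n\,dt.
$$
Since $M(L)>1$, we have $\zeta_n\to\infty$. By (1), $t\mapsto M(\zeta_nt)^n$ is the discount function obtained on replacing $(a,\,b(t),\,\delta^2,\,r)$ by
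$$
\big(\zeta_na,\ \ n\zeta_nb(\zeta_nt),\ \ n\zeta_n^3\delta^2,\ \ n\zeta_nr\big).
$$
This replacement preserves Assumption 2.1 and the number of jumps of $b$.

With this rate and $\zeta=\zeta_n$, the function $\phi$ at time $0$ and at the initial rate is $\phi_n(z)=\mathbb E[M(\zeta_n\tau_z)^n]$. The probability measures on $[0,T]$ proportional to $M^n\,dt$ concentrate at $L$. For $\psi$ as in Lemma 4.1, it follows that
$$
\int\psi\,\phi_n\,dz=\frac1{\zeta_n}\int_0^TM^n\,q_{1/\zeta_n}\,dt+O\big(M(T)^n\big)\longrightarrow\frac1\ell\int\psi(L+y)\,H_L(dy). \tag{9}
$$

• Suppose that a barrier is optimal in all these models, for every $\ell>0$. Let $\psi_1,\psi_2\in C_c^\infty((T,\infty))$ be probability densities, with the support of $\psi_1$ to the left of that of $\psi_2$. Then
$$
\int\psi_1(L+y)\,H_L(dy)\ge\int\psi_2(L+y)\,H_L(dy). \tag{10}
$$
Otherwise, choose $\ell$ strictly between the two sides. For large $n$, (9) gives points $z_1<z_2$ with $\phi_n(z_1)<1<\phi_n(z_2)$, contrary to Lemma 2.3.

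Any non-negative test function is a finite sum of non-negative test functions whose supports have diameter less than a given $h>0$. Hence (10) also holds for an arbitrary non-negative test function $\psi_1$ on $(T,\infty)$ and its translate $\psi_2=\psi_1(\cdot-h)$. Letting $h\downarrow0$, we obtain, in the sense of distributions,
$$
H_L'=L\nu'-\nu\le0\qquad\text{on }(T-L,\infty). \tag{11}
$$

• For part 1, let $T\downarrow L$, divide (11) by $L$, and let $L\to\infty$. This gives $\nu'\le0$ on $(0,\infty)$, so $\nu$ has a non-increasing density.

• For part 2, let $T\downarrow2L$. Then $(e^{-y/L}\nu)'\le0$ on $(L,\infty)$ for every $L>0$. Thus $\nu$ has a right-continuous density. Letting $L\uparrow y$ gives
$$
\nu(y')\le\nu(y)\,e^{(y'-y)/y}\qquad\text{for }0<y<y'.
$$
Iterating this along partitions of $[y,y']$ with mesh tending to zero yields $\nu(y')\le\nu(y)\,y'/y$. $\square$

**Remark 4.3.** These counterexamples have a large $\zeta$, whereas [5] assumes $\zeta\le\mathbb EX_1$. That restriction can be restored without changing $\nu$. Add upward jumps of size $d/\lambda$ at intensity $\lambda$. This raises the mean by $d$, and by (3) the two strict inequalities in Lemma 2.3 survive for small $\lambda$.

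Consequently, a non-increasing density is also necessary and sufficient for a barrier to be optimal for all Lévy processes with finite mean and claim measure $\nu$, all $0\le\zeta<\mathbb EX_1$, and all rates satisfying Assumption 2.1.

**Example 4.4.** A barrier is always optimal in the dual model, which has no downward jumps. The same holds for exponential claims, Lomax claims with finite mean, and claims uniform on an interval $(0,y_0)$.

For gamma claims with shape $\alpha$, a barrier is always optimal exactly when $\alpha\le1$. It can fail under a Vasicek rate if $\alpha>2$, if the claims are lognormal, or if the claim law has an atom. For Vasicek rates alone, we do not decide the range $1<\alpha\le2$.

### 4.2 Rare claims and the number of bands

We now fix a Vasicek rate and work with a positive benchmark drift and no upward jumps in the surplus. Parametrize the initial rate by
$$
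\frac{\tilde b-r}{a}=A:=e^{aT},
$$
and let $T\to\infty$, so that $r\to-\infty$. Integration of the forward rate gives, for $t=T+u\ge0$,
$$
M(t)=e^{A-\tilde bT}\,\exp\big(-\tilde bu-e^{-au}\big)\,\exp\Big(-\frac{\delta^2}{4a^3}(1-e^{-at})^2\Big),\qquad|f(t)|\le b+ae^{-au}.
$$
Put $I:=\int_0^\infty M$ and $m:=M/I$. With constants independent of $T$, it follows that
$$
I\asymp e^{A-\tilde bT},\qquad m(t)+|m'(t)|\le Ce^{-\tilde b|t-T|}. \tag{12}
$$

Let $Y^0$ be a Lévy process with bounded jumps and $\mathbb EY^0_1=-1$, and fix $0<\lambda<1/4$. Form $Y^1$ by adding to $Y^0$ independent *medium claims* of size $2T$ at intensity $\lambda/T$. Define
$$
g_t(x):=\int_0^t\mathbf 1\Big\{\sup_{s\le u\le t}Y^1_u>x\Big\}\,ds.
$$
This quantity will measure the arrival times at which one further claim, of size $z-x$, leads to ruin by time $t$.

**Lemma 4.5.** For fixed $v$ with $0<|v|<1$,
$$
\lim_{T\to\infty}\ -\int_0^\infty m'(t)\,\mathbb E\big[g_t\big(T(v-1)\big)\big]\,dt=1-e^{-\lambda}(1-\lambda v)\mathbf 1_{\{v>0\}}.
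$$

*Proof.* Put $x:=T(v-1)<0$, fix $0<\eta<|v|/4$, and let
$$
D:=\sup_{u\ge0}\big(|Y^0_u+u|-\eta u\big),\qquad G:=\sup\{u:Y^0_u>x\}.
$$
The processes $\pm(Y_u^0+u)-\eta u$ have bounded jumps and negative mean. By the exponential supermartingale inequality, $D$ has an exponentially bounded tail. Also $G\le(|x|+D)/(1-\eta)$. The strong law and dominated convergence give $\mathbb E[G]/T\to1-v$.

• Suppose that $|t-T|\le\eta T$ and $D\le\eta T$. Then
$$
Y^0_t\ge-(1+4\eta)T,\qquad Y^0_u\le-(1-3\eta)T\quad\text{for all }u\ge t.
$$
If $v<0$, or if a medium claim has occurred by time $t$, the first bound gives $Y^1_t>x$, so $g_t(x)=t$. If $v>0$ and no medium claim has occurred, the second bound gives $g_t(x)=G$.

• Since $\mathbb E[T+G;D>\eta T]\to0$, we obtain $\mathbb E[g_t(x)]=\Gamma(t)+o(1)$ uniformly for $|t-T|\le\eta T$, where
$$
\Gamma(t):=t-e^{-\lambda t/T}\big(t-\mathbb E[G]\big)\mathbf 1_{\{v>0\}}.
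$$
For all other $t$, both $\mathbb E[g_t(x)]$ and $\Gamma(t)$ are $O(t+T)$. By (12) and integration by parts, the expression in the lemma equals $\int m\Gamma'\,dt+o(1)$.

• The derivative
$$
\Gamma'(t)=1-e^{-\lambda t/T}\Big(1-\lambda\,\frac{t-\mathbb E[G]}T\Big)\mathbf 1_{\{v>0\}}
$$
is bounded uniformly in $t$ and large $T$. By (12), $t/T\to1$ in probability under $m(t)\,dt$. The claim follows. $\square$

The limit in Lemma 4.5 drops at $v=0$ and then rises. We superpose translates of it to obtain a sawtooth.

**Lemma 4.6.** Let $Y^0$ be a Lévy process with bounded jumps and negative mean, and let $N\in\mathbb N$ and $\varepsilon>0$. There is a finitely supported measure $\rho$ on $(0,\infty)$ with $\int(1+y)\,\rho(dy)<\varepsilon$ and the following property. If $Y$ is the sum of $Y^0$ and an independent compound Poisson process with Lévy measure $\rho$, then for some $r<-N$ and $0<z_1<\dots<z_{2N}$,
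$$
\phi(r,z_{2i-1})<1<\phi(r,z_{2i}),\qquad i=1,\dots,N. \tag{13}
$$

*Proof.* After changing the monetary unit and adjusting $\varepsilon$, we may assume $\mathbb EY_1^0=-1$. Fix $0<\lambda<\min(1/4,\varepsilon/2)$.

• *The sawtooth.* Put $\beta:=\lambda/(4N)$, $\pi_1:=1+\beta$, $\pi_2=\dots=\pi_N:=2\beta$ and $w_1:=0$. For $j=1,\dots,N$, define $w_{j+1}$ as the point where the affine function
$$
w\mapsto\sum_{i\le j}\pi_i\big(1-\lambda(w-w_i)\big)
$$
equals $1-\beta$. By induction, this function equals $1+\beta$ at $w_j$, and its slope is at most $-\lambda$. Hence $0=w_1<\dots<w_{N+1}\le1/2$. The function
$$
Q(w):=\sum_{j=1}^N\pi_j\big(1-\lambda(w-w_j)\big)\mathbf 1_{\{w>w_j\}}
$$
falls from $1+\beta$ to $1-\beta$ on each interval $(w_j,w_{j+1})$.

• *The claims.* Put
$$
\ell:=\sum_{j=1}^N\pi_j-e^{-\lambda}>0,\qquad p:=\frac1{\ell I}.
$$
Let $\rho$ consist of the medium claims together with *large claims* of sizes $A^2+Tw_j$ and intensities $p\pi_j$, for $j=1,\dots,N$. By (12),
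$$
\int(1+y)\,\rho(dy)=\frac\lambda T+2\lambda+O(A^2/I)\longrightarrow2\lambda<\varepsilon.
$$

• *The ruin probability.* Fix $w\in(0,1/2)$, different from all $w_j$, and put $z:=A^2+T(w-1)$. We have
$$
\log\mathbb E\big[e^{Y^1_1/(2T)}\big]=\frac1T\Big(-\frac12+\lambda(e-1)+o(1)\Big),
$$
which is negative for large $T$. Therefore $\mathbb P[\sup_uY^1_u>z]\le e^{-z/(2T)}$.

On $\{\sup_uY^1_u\le z\}$, ruin requires a large claim. If exactly one occurs in $[0,t]$, at time $s$ and of the $j$-th size, then on this event $S_t>z$ is equivalent to
$$
\sup_{s\le u\le t}Y^1_u>T(w-w_j-1).
$$
The density of such an arrival is $p\pi_j\exp(-pt\sum_i\pi_i)\,ds$. Two or more large claims have probability $O(p^2t^2)$. Consequently, uniformly in $t\ge0$,
$$
\mathbb P[S_t>z]=p\sum_{j=1}^N\pi_j\,\mathbb E\big[g_t\big(T(w-w_j-1)\big)\big]+O\big(p^2t^2+e^{-z/(2T)}\big).
$$

• *The limit.* Insert this into (2), with $M'=Im'$. By (12), the error term contributes $O(T^2/I+Ie^{-z/(2T)})$. This tends to zero, since $\log I\sim A$ and $z\sim A^2$. Lemma 4.5 now gives
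$$
\phi(r,z)\longrightarrow\frac1\ell\Big(\sum_{j=1}^N\pi_j-e^{-\lambda}Q(w)\Big)=1+\frac{e^{-\lambda}}\ell\big(1-Q(w)\big).
$$
In each $(w_j,w_{j+1})$, choose a point with $Q>1$ and a later point with $Q<1$. For large $T$, the corresponding $2N$ values of $z$ satisfy (13). $\square$

**Theorem 4.7.** Fix any Vasicek rate with $\tilde b>0$, any $\sigma\ge0$, any $0\le\zeta<\mu$, and any $0<\varepsilon<\mu-\zeta$. There is a compound Poisson process $J$ with positive jumps, whose Lévy measure satisfies $\int(1+y)\,\nu(dy)<\varepsilon$, such that the surplus
$$
X_t=\mu t+\sigma W_t-J_t
$$
has the following property. Here $W$ is a Brownian motion, and $W$, $J$, $B$ are independent.

For every $N$ there is a non-empty open interval of rates $r<-N$ for which the payout region $\{z:\phi(r,z)<1\}$ has at least $N$ components. These components are separated by intervals on which waiting is strictly optimal. In particular, no barrier is optimal, although $\mathbb EX_1>\zeta$.

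*Proof.* Start with $Y^0_t=(\zeta-\mu)t-\sigma W_t$ and $\varepsilon_1=\varepsilon/2$. At stage $N$, apply Lemma 4.6 with $N$ and $\varepsilon_N$ to the process constructed so far, and add the resulting claims $\rho_N$.

By (3), we can then choose $0<\varepsilon_{N+1}\le\varepsilon_N/2$ so small that the inequalities (13) of stage $N$ survive the addition of any claims of total intensity at most $2\varepsilon_{N+1}$. At every stage the process has bounded jumps and mean less than $\zeta-\mu+\varepsilon<0$, so the construction can continue.

The measure $\nu:=\sum_N\rho_N$ satisfies $\int(1+y)\,\nu(dy)<\varepsilon$, and the inequalities of all stages hold for it. By continuity in $r$ and right-continuity in $z$, they persist on intervals. Lemmas 2.2 and 2.3 give the statements about optimality. $\square$

The construction has an economic reading. At a very negative rate, retained money is most valuable if it is released near time $T$. More capital lengthens the period during which the benchmark narrowly survives a large claim. This raises the chance that a medium claim ends the horizon near $T$, and it restores the incentive to wait. Each new size of large claim repeats the effect.
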